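# Mean Shift Interacting Particles: From Preconditioning to Convergence with a Fixed Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean shift interacting particles (MSIP) is a fixed-point method that approximates a probability measure by $M$ weighted points in maximum mean discrepancy (MMD). Belhadji, Sharp and Marzouk showed that it is a preconditioned gradient descent, and left open its convergence for a fixed step size and for arbitrary initialization. We address both questions. For the Gaussian kernel on the line, the exact target-independent stability threshold for the step size is $2/M$. In higher dimension, with $M\ge6$, no positive target-independent threshold exists. Nevertheless, in every dimension, MSIP converges with an explicit fixed step whenever it starts with positive weights and an error below the best error of $M-1$ positively weighted points. With a particle replacement rule that acts finitely many times, it converges from every initialization to a fixed point with distinct nodes and positive weights. For the Gaussian kernel and sub-Gaussian targets, this limit has MMD at most $C\exp(-cM^{1/d})$, which is optimal for Gaussian targets up to the constants.

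## 1 INTRODUCTION

Quantization replaces a probability measure $\pi$ on $\mathbb R^d$ by a few weighted points, which can then serve as cluster centers or as a quadrature rule. Let $\kappa$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, and put $k_y=\kappa(\cdot,y)$ and $v_0=\int k_x\,d\pi(x)$. We study the minimization, over nodes $y_i$ and weights $w_i$, of

$$\mathrm{MMD}\Big(\pi,\sum_{i=1}^M w_i\delta_{y_i}\Big)=\Big\|v_0-\sum_{i=1}^M w_ik_{y_i}\Big\|_{\mathcal H}.\tag{1}$$

Let $F_M(Y)$ be half the square of (1), minimized over real weights for the nodes $Y=(y_1,\dots,y_M)$. Belhadji et al. (2025) introduced the MSIP map $\Psi$. Their main result (Theorem 3.4 there) is the identity

$$\nabla F_M(Y)=P(Y)\big(Y-\Psi(Y)\big)\tag{2}$$

for an explicit matrix $P(Y)$. Hence the iteration

$$Y^{(t+1)}=T_\eta Y^{(t)},\qquad T_\eta Y:=(1-\eta)Y+\eta\Psi(Y),\tag{3}$$

is a preconditioned gradient descent. For the Gaussian kernel and positive initial weights, they deduced that some sequence of positive steps makes $F_M$ nonincreasing (their Proposition 3.5). Those steps have no lower bound, so the iterates could stall away from any critical point. They left fixed steps and arbitrary initialization open.

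The difficulty is that $P$ degenerates when a weight vanishes, two nodes collide, or a node escapes to infinity. None of our results assumes that the trajectory avoids these events. Our **main contributions** are the following.

- We prove a second-order counterpart of (2) for the Gaussian kernel. On the line it gives $\nabla^2F_M\prec MP$ at every fixed point, for every target, and the constant $M$ is sharp (Theorem 3.1).
- On the line, MSIP with $\eta\le2/M$ converges near every local minimizer. For $\eta>2/M$ and every sufficiently concentrated target, it converges to a fixed point only from a null set (Theorem 3.2). For $d\ge2$ and $M\ge6$, every step size is unstable at a local minimizer of some target (Proposition 3.3).
- In every dimension, we prove convergence of the unmodified iteration (3), with an explicit fixed step, on an explicit sublevel set (Theorem 3.4). This covers Gaussian and inverse multiquadric kernels, and differentiable half-integer Matérn kernels with empirical targets.
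- After finitely many particle replacements, MSIP converges from every initialization (Theorem 3.5), and we bound the error of the limit (Proposition 3.6). Some intervention is necessary, because there are initializations from which no step size schedule succeeds.

Section 2 recalls the setting and earlier work. Section 3 states the results, Section 4 gives two examples, and Section 5 discusses what remains open. The algorithm listing and the proofs are in the appendices.

**Notation.** A configuration is identified with the matrix whose rows are its nodes, and $f(Y)$ stacks the values $f(y_i)$. A displacement $U$ has rows $u_i$, and $\|U\|_P^2=\operatorname{tr}(U^\top PU)$. Eigenvalues *relative to $P$* are those of a quadratic form with respect to this norm. Derivatives of $k_y$ are taken in $y$. Throughout, $M\ge2$ and the support of $\pi$ has more than $M$ points.

## 2 BACKGROUND AND RELATED WORK

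We fix the length scale and consider the following kernels.

**Assumption 2.1.** There is a probability measure $\Lambda$ on $(0,\infty)$ with mean one such that $\kappa(x,y)=\int e^{-r|x-y|^2/2}\,d\Lambda(r)$.

The *Gaussian kernel* is the case $\Lambda=\delta_1$. After rescaling, the assumption also holds for inverse multiquadric kernels and for Matérn kernels of order greater than one. It implies $\nabla_2\kappa(x,y)=(x-y)\bar\kappa(x,y)$, where $\bar\kappa(x,y)=\int re^{-r|x-y|^2/2}d\Lambda(r)$. Both kernels have positive spectral densities. They are therefore strictly positive definite, and the kernel embedding of finite signed measures is injective.

For distinct nodes $Y$, let $K$ and $\bar K$ be the kernel matrices of $\kappa$ and $\bar\kappa$. The optimal weights, the residual and the error are

$$w=K^{-1}v_0(Y),\qquad \rho=v_0-\sum_iw_ik_{y_i},\qquad \mathcal E(Y)=\|\rho\|_{\mathcal H}.$$

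Thus $F_M=\mathcal E^2/2$, and $\rho$ is orthogonal to $V_Y=\operatorname{span}\{k_{y_i}\}$. For $f\in\mathcal H$,

$$\langle\rho,f\rangle=\int f\,d\pi-\sum_iw_if(y_i),\qquad\text{and in particular}\qquad \mathcal E(Y)^2=\int\rho\,d\pi.\tag{4}$$

Let $\mathcal D$ be the open set of configurations of $M$ distinct nodes with nonzero optimal weights. On $\mathcal D$, with $W=\operatorname{diag}(w)$, the objects in (2) are

$$P=W\bar KW\succ0,\qquad \Psi(Y)=Y+W^{-1}\bar K^{-1}\nabla\rho(Y).$$

For the Gaussian kernel, $\Psi(Y)=W^{-1}K^{-1}v_1(Y)$ with $v_1(y)=\int x\,\kappa(x,y)\,d\pi(x)$.

A *fixed point* is a $Y\in\mathcal D$ with $\Psi(Y)=Y$, or equivalently $\nabla\rho(y_i)=0$ for all $i$. We write $g(Y)=\|\Psi(Y)-Y\|_P$. By (2),

$$\langle\nabla F_M(Y),T_\eta Y-Y\rangle=-\eta\,g(Y)^2,\tag{5}$$

and at a fixed point the Jacobian of $T_\eta$ is $I-\eta P^{-1}\nabla^2F_M$.

### 2.1 Clustering and mean shift

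Pagès and Yu (2016) showed that Lloyd's algorithm stays bounded and keeps all its centroids when its initial error is below the optimal error with one centroid fewer. The hypothesis of Theorem 3.4 is modeled on theirs. Convergence of the full sequence of iterates was obtained through Łojasiewicz inequalities by Portales et al. (2024) for Lloyd's algorithm and by Yamasaki and Tanaka (2024) for mean shift. We use the same tool, with the argument of Absil et al. (2005).

**Assumption 2.2.** Near each configuration $Y^*$ of distinct nodes, $|F_M(Y)-F_M(Y^*)|^\alpha\le C\|\nabla F_M(Y)\|$ for some $C>0$ and $\alpha\in(0,1)$.

This holds for every $\pi$ when the kernel is Gaussian or inverse multiquadric. It also holds for finitely supported $\pi$ and Matérn kernels of order $3/2,5/2,\dots$ (Lemma B.1).

### 2.2 MMD minimization with finitely many particles

Belhadji et al. (2026) extend (2) to a ridge-penalized objective. Chen et al. (2026) and Rosenzweig et al. (2026) study stationary configurations and particle flows with equal weights.

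The closest recent work is by Logarajah et al. (2026). For the Gaussian kernel on the line and compactly supported targets, they show that all local minima of $F_M$ are accurate when $M$ is large. Their stability statements concern a continuous-time flow without the MSIP preconditioner. They also determine the signs of the weights and of the residual at stationary points; see Karvonen et al. (2019) for earlier positivity results. We use these signs in Lemma B.3. To our knowledge, no convergence theorem for the MSIP iterates with $M\ge2$ was previously available.

Our second-order analysis has relatives in other areas. Flagg et al. (2012) prove local convergence of a fixed-point method for rational approximation under a positivity hypothesis. Erdélyi (2006) proves Bernstein inequalities for sums of shifted Gaussians. Our sharpness argument uses the flat kernel limit, studied for quadrature by Karvonen and Särkkä (2020).

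### 2.3 Exchange methods

The replacement rule of Section 3.3 is assembled from known parts. Insertion is a conditional gradient step, as in kernel herding (Bach et al., 2012). The deletion score is the saliency of Hassibi and Stork (1993). Comparing the cost of a deletion with the gain of an insertion is the principle of forward–backward selection (Zhang, 2011), and Wenzel and Iske (2024) exchange centers in kernel interpolation. What we add is that this score also controls the MSIP preconditioner.

## 3 MAIN RESULTS

Section 3.1 determines which step sizes are stable for all targets. Section 3.2 proves convergence with a fixed step in every dimension. Section 3.3 removes the condition on the initialization.

### 3.1 A second-order theorem and the exact step size threshold

Let $\kappa$ be the Gaussian kernel. For $Y\in\mathcal D$, the Gauss–Newton form of (1), with the weights eliminated, is

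$$G_Y(U)=\operatorname{dist}_{\mathcal H}\Big(\sum_iw_i\,u_i\cdot\nabla k_{y_i},\ V_Y\Big)^2.$$

**Theorem 3.1.** *Let $\kappa$ be the Gaussian kernel.*

*(a) For every $d$ and every $Y\in\mathcal D$, the $Md$ eigenvalues of $G_Y$ relative to $P$ are positive and sum to exactly $Md$. At a fixed point,*

$$\nabla^2F_M(Y)[U,U]=G_Y(U)-\sum_iw_i\,u_i^\top\nabla^2\rho(y_i)\,u_i.\tag{6}$$

*(b) If $d=1$, every fixed point satisfies $\nabla^2F_M(Y)\prec M\,P(Y)$.*

*(c) If $d=1$ and $\pi$ is supported in an interval of length $2\varepsilon$, the eigenvalues of $\nabla^2F_M$ relative to $P$ at a fixed point tend to $(M,0,\dots,0)$ as $\varepsilon\to0$. The convergence is uniform over such targets and all their fixed points.*

Formula (6) is the usual Hessian of a separable least squares problem. The trace identity says that $P$ matches the Gauss–Newton curvature exactly on average, however close the nodes are. Part (c) shows that all of this curvature can concentrate in one direction.

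**Theorem 3.2.** *Let $\kappa$ be the Gaussian kernel and $d=1$.*

*(a) Let $0<\eta\le2/M$, and let $Y^*$ be a local minimizer of $F_M$ with distinct nodes. From every initialization close enough to $Y^*$, iteration (3) is well defined, does not increase $F_M$, and converges to a local minimizer with the same MMD. If $\nabla^2F_M(Y^*)\succ0$, it converges linearly to $Y^*$.*

*(b) For each $\eta>2/M$ there is $\varepsilon>0$ with the following property. For every $\pi$ supported in an interval of length $2\varepsilon$, the initializations from which (3) converges to a fixed point form a Lebesgue null set.*

By rescaling, (b) applies to every compactly supported target once the bandwidth is large. In particular, the undamped iteration $\eta=1$ is locally convergent for all targets on the line when $M=2$, and is not when $M\ge3$.

In higher dimension, the last term of (6) can have the unfavorable sign.

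**Proposition 3.3.** *Let $\kappa$ be the Gaussian kernel, $d\ge2$ and $M\ge6$. For every $\eta>0$ there are a finitely supported $\pi$ and a fixed point $Y^*$, with positive weights and $\nabla^2F_M(Y^*)\succ0$, at which the Jacobian of $T_\eta$ has an eigenvalue below $-1$.*

The proofs are in Appendices B.2–B.4.

### 3.2 Convergence with a fixed step in every dimension

Call a configuration *admissible* if its nodes are distinct and its optimal weights are positive. Let $\mathcal A\subset\mathcal D$ be the open set of admissible configurations of $M$ nodes. Let $\mathcal E_m$ be the infimum of the MMD over nonnegative measures with at most $m$ atoms. We have $\mathcal E_M>0$ by Lemma B.1.

For $\sigma>0$, define

$$r(\sigma)=\max\Big\{r\in(0,1]:\Lambda\big((0,r)\big)\le\frac{\sigma^2}{2M}\Big\},\qquad \bar\eta(\sigma)=\frac{r(\sigma)\,\sigma^2}{4M}.$$

The maximum exists because $r\mapsto\Lambda((0,r))$ is left-continuous and tends to zero at the origin. The function $\bar\eta$ does not depend on $d$. For the Gaussian kernel, $\bar\eta(\sigma)=\sigma^2/(4M)$.

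**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, let $Y^{(0)}\in\mathcal A$ satisfy*

$$\sigma^2:=\mathcal E_{M-1}^2-\mathcal E(Y^{(0)})^2>0,$$

*and fix $0<\eta\le\bar\eta(\sigma)$. Then all iterates of (3) lie in $\mathcal A$, have weights at least $\sigma$, and satisfy*

$$F_M(Y^{(t+1)})\le F_M(Y^{(t)})-\tfrac\eta2\,g(Y^{(t)})^2.$$

*The sequence has finite length and converges to a fixed point in $\mathcal A$. Moreover, $\min_{t<n}g(Y^{(t)})^2\le1/(\eta n)$.*

Such initializations always exist. By Lemma B.5(a), it suffices to insert one node into a nearly optimal admissible configuration of at most $M-1$ nodes. The proof is in Appendix B.5.

### 3.3 Convergence from every initialization

We use three operations on configurations.

*Pruning.* Given a finite list $Z$, remove repetitions, minimize (1) over nonnegative weights, and keep the nodes with positive weight. Call the result $\operatorname{pr}(Z)$. The retained weights solve the normal equations, so $\operatorname{pr}(Z)$ is admissible. Its error is at most that of any nonnegative weighting of $Z$. Pruning leaves admissible configurations unchanged.

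*Insertion.* For admissible $Y$, choose any $x\in\operatorname{supp}\pi$ with $\rho(x)\ge\mathcal E(Y)^2$, and set $\operatorname{ins}(Y)=\operatorname{pr}(Y,x)$. Such a point exists by (4). For an empirical target, one pass over the data finds it.

*Deletion.* For $Y\in\mathcal A$, set

$$s(Y)=\min_i\frac{w_i}{\sqrt{(K^{-1})_{ii}}},$$

and let $Y^-$ be $Y$ with a minimizing node removed.

Algorithm 1 (Appendix A) has a nominal step $\eta>0$ and two parameters $\gamma,\theta\in(0,1/2]$, which may be arbitrarily small. It makes a *replacement* when a node is missing or when $s(Y)\le\theta\mathcal E(Y)^2$. Otherwise it takes the MSIP step, halving the step if a sufficient decrease test with parameter $\gamma$ fails.

**Theorem 3.5.** *Under Assumptions 2.1 and 2.2, run Algorithm 1 from any $Z\in(\mathbb R^d)^M$. Repeated nodes and nonpositive optimal weights are allowed.*

*(a) The MMD never increases, and at most $\frac43\mathcal E_M^{-2}$ replacements occur. After the last one, pruning has no effect.*

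*(b) The iterates converge to a fixed point $Y^*\in\mathcal A$ with $s(Y^*)\ge\theta\mathcal E(Y^*)^2$.*

*(c) If $\eta\le\bar\eta(\theta\mathcal E_M^2)$, the step is never halved. This bound does not depend on $Z$.*

*(d) If $d=1$, the kernel is Gaussian and $\eta\le2(1-\gamma)/M$, the step is halved only finitely many times, whatever the target.*

In cases (c) and (d), the algorithm is therefore exactly the fixed-step iteration (3) from some time on. As $\gamma\to0$, the range in (d) approaches the sharp threshold of Theorem 3.2. The inequality in (b) also bounds the error of the limit.

**Proposition 3.6.** *Every limit in Theorem 3.5 satisfies $\mathcal E(Y^*)^2\le\theta^{-1}M^{-1/2}$. If the kernel is Gaussian and $A:=\int e^{a|x|^2}d\pi<\infty$ for some $a>0$, then*

$$\mathcal E(Y^*)^2\le\frac{AM}{\theta}\,(1+2a)^{-(M^{1/d}-1)/2}.\tag{7}$$

*Conversely, for the Gaussian kernel and $\pi=\mathcal N(0,\tau^2I)$, every signed measure with at most $M$ atoms has MMD at least $c\exp(-CM^{1/d})$, where $c,C>0$ depend only on $d$ and $\tau$.*

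The lower bound is a standard fooling-function argument, included to show that the power $M^{1/d}$ in (7) cannot be improved. The proofs are in Appendices B.6 and B.7.

## 4 EXAMPLES

Both examples use the Gaussian kernel.

### 4.1 Example 1: Two particles on the line

For two nodes at distance $\ell$, the eigenvalues of $G_Y$ relative to $P$ are

$$1\pm\frac{\ell^2/2}{\sinh(\ell^2/2)},$$

with the plus sign for $WU=(1,-1)^\top$ and the minus sign for $WU=(1,1)^\top$. For distant nodes both eigenvalues are close to one, as for two independent mean shift iterations. As $\ell\to0$ they tend to $2$ and $0$.

### 4.2 Example 2: An initialization that defeats every schedule

Let $d=2$, let $\pi$ be supported on the horizontal axis and symmetric about the origin, and place all nodes on the vertical axis. Then $v_1(y_i)=0$ for every $i$, so $\Psi(Y)=0$ whenever it is defined. Any sequence of steps keeps the nodes on the vertical axis, and no such configuration is a fixed point.

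For $M=2$, nodes $(0,\pm1)$ and $\eta\in(0,1)$, the weights stay positive and the nodes collide in the limit. Hence Theorem 3.5 would be false for MSIP steps alone.

## 5 DISCUSSION

The identity (2) identifies MSIP as a descent method. The results above determine its stable step sizes on the line, prove that its iterates converge, and bound the error of the limit under a finite number of replacements.

Three limitations remain. The step in Theorem 3.5(c) and the bound on the number of replacements are polynomial in $\mathcal E_M$ for the Gaussian kernel, so they are weak when the optimal error is very small. The limit is a fixed point with controlled error, but we do not show that it is a local minimizer. Finally, Proposition 3.3 uses a local minimizer with one very small weight. We do not know whether, for $d\ge2$, a step depending only on $M$ and $d$ is stable at all global minimizers.

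## References

Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.

Bach, F., Lacoste-Julien, S., and Obozinski, G. (2012). On the equivalence between herding and conditional gradient algorithms. *ICML*.

Belhadji, A., Sharp, D., and Marzouk, Y. (2025). Weighted quantization using MMD: From mean field to mean shift via gradient flows. arXiv:2502.10600.

Belhadji, A., Sharp, D., and Marzouk, Y. (2026). To discretize continually: Mean shift interacting particle systems for Bayesian inference. arXiv:2605.14142.

Bolte, J., Daniilidis, A., and Lewis, A. (2007). The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17.

Chen, Z., Karvonen, T., Kanagawa, H., Briol, F.-X., and Oates, C. J. (2026). Stationary MMD points. *ICML*; arXiv:2505.20754.

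Erdélyi, T. (2006). Bernstein-type inequalities for linear combinations of shifted Gaussians. *Bull. London Math. Soc.* 38.

Flagg, G., Beattie, C., and Gugercin, S. (2012). Convergence of the iterative rational Krylov algorithm. arXiv:1107.5363.

Hassibi, B. and Stork, D. G. (1993). Second order derivatives for network pruning: Optimal Brain Surgeon. *NIPS* 5.

Karvonen, T., Kanagawa, M., and Särkkä, S. (2019). On the positivity and magnitudes of Bayesian quadrature weights. arXiv:1812.08509.

Karvonen, T. and Särkkä, S. (2020). Worst-case optimal approximation with increasingly flat Gaussian kernels. arXiv:1906.02096.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176.

Logarajah, T. J., Knoblauch, J., and Sharrock, L. (2026). On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.

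Pagès, G. and Yu, J. (2016). Pointwise convergence of the Lloyd algorithm in higher dimension. arXiv:1401.0192.

Portales, L., Cazelles, E., and Pauwels, E. (2024). On the sequential convergence of Lloyd's algorithms. arXiv:2405.20744.

Rosenzweig, M., Slepčev, D., and Wang, L. (2026). Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.

Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.

Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory* 52.

Wenzel, T. and Iske, A. (2024). Finetuning greedy kernel models by exchange algorithms. arXiv:2404.19487.

Yamasaki, R. and Tanaka, T. (2024). Convergence analysis of mean shift. arXiv:2305.08463.

Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inf. Theory* 57.

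## A Algorithm listing

**Algorithm 1: MSIP with particle replacement.**

*Input:* $Z\in(\mathbb R^d)^M$, a step $\eta>0$, and $\gamma,\theta\in(0,1/2]$.

Set $Y^{(0)}=\operatorname{pr}(Z)$. For $t=0,1,\dots$, write $Y=Y^{(t)}$ and apply the first case that holds.

1. *(Replacement.)* If $Y$ has fewer than $M$ nodes, set $Y^{(t+1)}=\operatorname{ins}(Y)$.
2. *(Replacement.)* If $s(Y)\le\theta\mathcal E(Y)^2$, set $Y^{(t+1)}=\operatorname{ins}(Y^-)$.
3. *(MSIP step.)* Otherwise set $Y^{(t+1)}=\operatorname{pr}(T_hY)$, where $h$ is the first of $\eta,\eta/2,\eta/4,\dots$ such that

$$\tfrac12\,\mathcal E\big(\operatorname{pr}(T_hY)\big)^2\le F_M(Y)-\gamma h\,g(Y)^2.\tag{8}$$

## B Proofs

### B.1 Preliminaries

For the Gaussian kernel, the functions $\phi_\alpha(x)=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Derivatives are reproduced by $\partial^\alpha f(y)=\langle f,\partial^\alpha k_y\rangle$, and $\|\partial^\alpha k_y\|_{\mathcal H}$ does not depend on $y$. At distinct nodes the functions $\partial^\alpha k_{y_i}$ are linearly independent, as their Fourier transforms show.

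**Lemma B.1.** *Under Assumption 2.1, $\mathcal E_M>0$. Assumption 2.2 holds in the cases listed after its statement.*

*Proof.* Suppose that the embeddings of a sequence of nonnegative measures with at most $M$ atoms converge to $v_0$ in $\mathcal H$, and hence pointwise. Each weight is at most the norm of the embedding, so the weights are bounded. Along a subsequence, the weights converge and each node either converges or tends to infinity. Since $\kappa$ vanishes at infinite distance, $v_0$ is the embedding of a measure with at most $M$ atoms. This contradicts injectivity of the embedding.

For the Gaussian kernel, $v_0$ is entire. The inverse multiquadric kernel $(1+|x-y|^2/(2\beta))^{-\beta}$ extends holomorphically in $y$ to $|\operatorname{Im}y|^2<\beta$, with a bound uniform in $x$, so $v_0$ is again analytic. In both cases

$$F_M(Y)=\tfrac12\big(\|v_0\|_{\mathcal H}^2-v_0(Y)^\top K^{-1}v_0(Y)\big)$$

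is analytic at distinct nodes. In the Matérn case, $F_M$ is locally an analytic function of finitely many Euclidean distances, so it is subanalytic. Every $C^1$ subanalytic function satisfies the inequality of Assumption 2.2 near each point (Bolte et al., 2007, Theorem 3.1). ∎

The next lemma is the argument of Absil et al. (2005).

**Lemma B.2.** *Suppose Assumption 2.2 holds, and let $Y^*\in\mathcal D$ and $\gamma>0$. For every sufficiently small ball $B$ around $Y^*$, there is a smaller such ball $B'$ with the following property. Suppose a sequence starts in $B'$ and that, whenever $Y^{(t)}\in B$, we have $Y^{(t+1)}=T_{h_t}Y^{(t)}$ with $h_t>0$ and*

$$F_M(Y^*)\le F_M(Y^{(t+1)})\le F_M(Y^{(t)})-\gamma h_t\,g(Y^{(t)})^2.$$

*Then the sequence stays in $B$ and has finite length.*

*Proof.* Put $f_t=F_M(Y^{(t)})-F_M(Y^*)$ and $\Delta_t=\|Y^{(t+1)}-Y^{(t)}\|$. On $B$, both $P$ and $P^{-1}$ are bounded. So while $Y^{(t)}\in B$, identity (2) and Assumption 2.2 give

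$$f_t-f_{t+1}\ge c\,\|\nabla F_M(Y^{(t)})\|\,\Delta_t\ge c'f_t^\alpha\Delta_t.$$

If $f_t>0$, concavity of $f\mapsto f^{1-\alpha}$ yields $\Delta_t\le C(f_t^{1-\alpha}-f_{t+1}^{1-\alpha})$. If $f_t=0$, then $g(Y^{(t)})=0$ and the same bound holds. The length up to a first exit from $B$ is therefore at most $Cf_0^{1-\alpha}$. For $B'$ small, this is less than the distance from $B'$ to the complement of $B$. So no exit occurs, and the bound applies to the whole sequence. ∎

### B.2 Proof of Theorem 3.1

**Step 1: The trace identity.** Linear independence shows that $G_Y$ is positive definite. In the variables $WU$, the form $\|U\|_P^2$ is block diagonal, with one block $K$ for each coordinate $l$. It suffices to show that the corresponding diagonal block $S$ of $G_Y$ satisfies $\operatorname{tr}(K^{-1}S)=M$.

Let $D=\operatorname{diag}(y_{1l},\dots,y_{Ml})$. Differentiating the kernel gives

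$$\big(\langle k_{y_i},\partial_lk_{y_j}\rangle\big)_{ij}=DK-KD,\qquad \big(\langle\partial_lk_{y_i},\partial_lk_{y_j}\rangle\big)_{ij}=K-D^2K+2DKD-KD^2.$$

The block $S$ is the Schur complement

$$\begin{aligned}S&=K-D^2K+2DKD-KD^2-(KD-DK)K^{-1}(DK-KD)\\&=K+DKD-KDK^{-1}DK.\end{aligned}$$

With $X=K^{-1}DK$, this reads $K^{-1}S=I+XD-DX$, whose trace is $M$.

**Step 2: The Hessian.** Let $E(w,Y)=\frac12\|v_0-\sum_iw_ik_{y_i}\|_{\mathcal H}^2$. Its second derivative in a direction $(a,U)$ is

$$\Big\|\sum_ia_ik_{y_i}+\sum_iw_i\,u_i\cdot\nabla k_{y_i}\Big\|_{\mathcal H}^2-\sum_i\Big(2a_i\,u_i\cdot\nabla\rho(y_i)+w_i\,u_i^\top\nabla^2\rho(y_i)u_i\Big).$$

Since $F_M=\min_wE$ and $\nabla_w^2E=K\succ0$, the Hessian of $F_M$ is the minimum of this expression over $a$. At a fixed point $\nabla\rho(y_i)=0$, which gives (6) and completes (a).

**Step 3: Signs on the line.** The following facts appear in Logarajah et al. (2026, Proposition 1). We include a proof by the classical zero-counting argument of Gaussian quadrature.

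**Lemma B.3.** *For the Gaussian kernel and $d=1$, every fixed point has $w_i>0$ and $\rho''(y_i)>0$ for all $i$. Its nodes lie in the convex hull of $\operatorname{supp}\pi$.*

*Proof.* By Rolle's theorem and induction, a nonzero function $\sum_jp_j(x)e^{y_jx}$ with $\deg p_j<n_j$ has at most $\sum_jn_j-1$ real zeros, counted with multiplicity. We apply this after dividing by $e^{-x^2/2}$. Let $\mathcal T=\operatorname{span}\{k_{y_j},k'_{y_j}\}_j$. At a fixed point $\rho\perp\mathcal T$, so by (4) the quadrature rule is exact on $\mathcal T$. Recall also that $\pi$ is not concentrated on the nodes.

Omitting the generator $k'_{y_i}$ leaves a subspace of dimension $2M-1$. It contains a nonzero $f$ with double zeros at all $y_j$, $j\ne i$. These exhaust the permitted zeros, so we may take $f>0$ elsewhere. Then $w_if(y_i)=\int f\,d\pi>0$, and $w_i>0$.

Next let $f$ be the component of $k''_{y_i}$ orthogonal to $\mathcal T$. It is nonzero and has double zeros at all $M$ nodes, which again exhaust the permitted zeros. Since $f''(y_i)=\|f\|_{\mathcal H}^2>0$, it is positive elsewhere. Hence $\rho''(y_i)=\langle\rho,f\rangle=\int f\,d\pi>0$.

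Finally, let $y_M$ be the largest node. Take a nonzero $f\in\mathcal T$ with a zero at $y_M$ and double zeros at the other nodes. It has no further zeros and changes sign only at $y_M$. Exactness gives $\int f\,d\pi=0$, so $\pi$ has mass to the right of $y_M$. The smallest node is treated in the same way. ∎

By (6) and Lemma B.3, $\nabla^2F_M=G_Y-N$ with $N=\operatorname{diag}(w_i\rho''(y_i))\succ0$. Part (a) gives $G_Y\preceq MP$, and (b) follows.

**Step 4: The Gauss–Newton form for concentrated targets.** Translate so that $\operatorname{supp}\pi\subset[-\varepsilon,\varepsilon]$, with $\varepsilon\le1$. By Lemma B.3, the nodes lie in this interval. Put $\omega(x)=\prod_j(x-y_j)$ and $\omega_i(x)=\omega(x)/(x-y_i)$.

The $\mathcal H$-valued function $\psi(y)=e^{y^2/2}k_y=\sum_ny^n\phi_n/\sqrt{n!}$ is entire. As $\varepsilon\to0$, its divided differences satisfy, uniformly in the nodes,

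$$\psi[y_1,\dots,y_{j+1}]\to\frac{\phi_j}{\sqrt{j!}}\quad(0\le j<M),\qquad \psi'[y_1,\dots,y_M]\to\frac{M\phi_M}{\sqrt{M!}}.$$

The first family is a basis of $V_Y$. Hence the projection onto $V_Y$ converges to the projection onto $\operatorname{span}(\phi_0,\dots,\phi_{M-1})$.

Choose $U$ by $w_iu_i=e^{y_i^2/2}/\omega_i(y_i)$. Then $\sum_iw_iu_ik_{y_i}=\psi[y_1,\dots,y_M]$, and $\sum_iw_iu_ik'_{y_i}$ differs from $\psi'[y_1,\dots,y_M]$ by an element of $V_Y$. Therefore

$$\frac{G_Y(U)}{\|U\|_P^2}\to\frac{M^2/M!}{1/(M-1)!}=M.$$

The eigenvalues of $G_Y$ relative to $P$ are positive and sum to $M$, so they tend to $(M,0,\dots,0)$.

**Step 5: The residual term is negligible.** Here $C$ denotes constants that depend only on $M$, and $\mathcal E=\mathcal E(Y)>0$. The function $\rho$ has double zeros at the nodes, and $\|\rho^{(2M)}\|_\infty\le C\mathcal E$. The Hermite remainder formula gives $|\rho|\le C\mathcal E\omega^2$. In particular,

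$$\rho''(y_i)\le C\mathcal E\,\omega_i(y_i)^2.$$

Let $J_i=\int\omega_i^2\phi_0\,d\pi$. By (4), $\mathcal E^2\le C\mathcal E\int\omega^2d\pi$, so $\mathcal E\le C\varepsilon^2J_i$. Since $\|\omega_i^2\phi_0\|_{\mathcal H}\le C$, equation (4) also gives

$$\big|J_i-w_i\,\omega_i(y_i)^2\phi_0(y_i)\big|\le C\mathcal E\le C\varepsilon^2J_i.$$

For small $\varepsilon$ it follows that $J_i\le Cw_i$, and hence $\mathcal E\le C\varepsilon^2w_i$.

The entry $(K^{-1})_{ii}$ is the least squared norm of an $f\in\mathcal H$ with $f(y_j)=\delta_{ij}$. Testing with a multiple of $\omega_i\phi_0$ gives $(K^{-1})_{ii}\le C/\omega_i(y_i)^2$. Combining these bounds,

$$\operatorname{tr}(P^{-1}N)=\sum_i\frac{(K^{-1})_{ii}\,\rho''(y_i)}{w_i}\le C\varepsilon^2.$$

Thus $0\preceq N\preceq C\varepsilon^2P$. Step 4 and Weyl's inequality prove (c). ∎

### B.3 Proof of Theorem 3.2

**Part (a).** The residual at $Y^*$ is analytic and not identically zero. If some $w_i$ were zero, we could move $y_i$ to an arbitrarily close point $x$ with $\rho(x)\ne0$ and give it weight $\rho(x)$. This would lower $\mathcal E^2$ by at least $\rho(x)^2$. Hence $Y^*\in\mathcal D$, and it is a fixed point by (2).

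By Theorem 3.1(b) and continuity, around any fixed point there are a ball $B_0$ and a number $L<M$ such that $\nabla^2F_M(Y')\preceq LP(Y)$ for all $Y,Y'\in B_0$. For $Y$ close enough to the fixed point, $T_\eta Y\in B_0$. Taylor's formula and (5) then give

$$F_M(T_\eta Y)\le F_M(Y)-\eta\big(1-\tfrac{\eta L}2\big)g(Y)^2.\tag{9}$$

The factor $1-\eta L/2$ is positive when $\eta\le2/M$. Choose $B_0$ so that also $F_M\ge F_M(Y^*)$ on it. Lemma B.2 then shows that iterates started near $Y^*$ stay near it and converge.

The limit is a fixed point of $T_\eta$, hence a critical point of $F_M$. By Assumption 2.2 it has the same value as $Y^*$, so it is a local minimizer.

If $\nabla^2F_M(Y^*)\succ0$, its eigenvalues relative to $P$ lie in $(0,M)$. The Jacobian of $T_\eta$ then has spectral radius below one, which gives linear convergence.

**Part (b).** We follow the scheme of Lee et al. (2019), and may assume that a fixed point exists. By Theorem 3.1(c), the eigenvalues of the Jacobian at fixed points tend uniformly to $(1-\eta M,1,\dots,1)$. For small $\varepsilon$, each of these Jacobians is therefore invertible and has an eigenvalue below $-1$.

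We use the center-stable manifold theorem (Shub, 1987, Theorem III.7) in the following form. Suppose a $C^1$ local diffeomorphism has a fixed point where its Jacobian has an eigenvalue of modulus greater than one. Then, for some neighborhood of that point, the points whose forward orbit stays in the neighborhood lie in a $C^1$ disc of positive codimension.

Countably many such neighborhoods cover all fixed points. So there is a null set $\mathcal Z$ that is visited by every orbit converging to a fixed point.

By Cramer's rule,

$$\Psi_i(Y)=\frac{\big(\operatorname{adj}(K)\,v_1(Y)\big)_i}{\big(\operatorname{adj}(K)\,v_0(Y)\big)_i}.$$

The Jacobian determinant of $T_\eta$ is therefore a quotient of functions analytic on all of $\mathbb R^M$, with a denominator that does not vanish on $\mathcal D$. It is nonzero at a fixed point, so its zero set is null. Off that set $T_\eta$ is a local diffeomorphism, and so preimages of null sets are null. Hence $\bigcup_{t\ge0}T_\eta^{-t}(\mathcal Z)$ is null. ∎

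### B.4 Proof of Proposition 3.3

We construct a residual with negative curvature at one node, and then give that node a small weight. Let $n=M-1\ge5$. Identify $\mathbb R^2$ with $\mathbb C$, keeping $\xi\cdot z$ for the real inner product.

**Step 1: A planar construction.** Let $\chi$ be the uniform probability measure on the $n$-th roots of unity $\zeta_1,\dots,\zeta_n$. Let $\nu_t$ be the uniform probability measure on the $2n$-th roots of unity multiplied by $\sqrt t$. For small $a$ and small $b>0$, put

$$\nu=\tfrac12\big(\nu_{1+a+\sqrt b}+\nu_{1+a-\sqrt b}\big),\qquad H(z)=\int e^{\varepsilon\,\xi\cdot z}\,d(\nu-\chi)(\xi).$$

Then $H(0)=0$, $\nabla H(0)=0$ and $\nabla^2H(0)=\frac12\varepsilon^2aI$. We claim that for small $\varepsilon>0$ we can choose $a<0<b$ so that $H$ and $\nabla H$ also vanish at every $\zeta_j$.

Expanding the exponential gives

$$\int e^{\varepsilon\xi\cdot z}d(\nu-\nu_1)=\sum_{k\ge1}\varepsilon^{2k}c_k(a,b)\,p_k(z),\qquad p_k(z)=\int\frac{(\xi\cdot z)^{2k}}{(2k)!}\,d\nu_1(\xi).$$

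Here $c_k=\frac12\big((1+a+\sqrt b)^k+(1+a-\sqrt b)^k\big)-1$ is a polynomial in $(a,b)$ without constant term, and the series is entire in all its variables. The first terms are

$$c_1=a,\qquad c_2=2a+a^2+b,\qquad p_1=|z|^2/4,\qquad p_2=|z|^4/64.$$

The measure $\chi-\nu_1$ lives on the unit circle. It annihilates $\xi^m$ for $|m|<n$ and integrates $\xi^{\pm n}$ to one. With $\delta=2^{1-n}/n!$, this gives

$$\int e^{\varepsilon\xi\cdot z}d(\chi-\nu_1)=\varepsilon^n\delta\operatorname{Re}z^n+O(\varepsilon^{n+1}).$$

Substitute $a=\varepsilon^{n-2}A$ and $b=\varepsilon^{n-4}B$. Then $\varepsilon^{-n}H$ extends analytically to $\varepsilon=0$, where it equals

$$\tfrac A4|z|^2+\tfrac B{64}|z|^4-\delta\operatorname{Re}z^n.$$

At $\varepsilon=0$, the conditions that this function and its radial derivative vanish at $z=1$ are

$$\tfrac A4+\tfrac B{64}=\delta,\qquad \tfrac A2+\tfrac B{16}=n\delta.$$

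This nonsingular linear system has the solution $A=2(4-n)\delta<0$ and $B=32(n-2)\delta>0$. The implicit function theorem gives a solution with the same signs for small $\varepsilon>0$. The tangential derivative at $z=1$ vanishes by reflection symmetry, and rotational symmetry handles the other $\zeta_j$. This proves the claim. Fix such an $\varepsilon$.

**Step 2: The target.** Embed the plane as the first two coordinates of $\mathbb R^d$, and write $y'$ for the projection of $y$ onto it. Let $Y^*=(\sqrt\varepsilon\zeta_1,\dots,\sqrt\varepsilon\zeta_n,0)$. Let $\varsigma$ be the image of $\nu-\chi$ under $\xi\mapsto\sqrt\varepsilon\,\xi$, multiplied by the density $e^{|x|^2/2}$. Its embedding is

$$q(y)=e^{-|y|^2/2}H(y'/\sqrt\varepsilon).$$

Both $q$ and $\nabla q$ vanish at all nodes, and $u^\top\nabla^2q(0)u=-c|u'|^2$ with $c=-\varepsilon a/2>0$.

The negative part of $\varsigma$ is carried by the first $n$ nodes. So for small $\tau>0$ and every $\beta>0$, the measure

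$$\pi=\sum_{j\le n}\delta_{y_j^*}+\beta\delta_0+\tau\varsigma$$

is nonnegative and has finitely many, but more than $M$, atoms. Normalizing $\pi$ multiplies $F_M$ and $P$ by the same constant and leaves $\Psi$ unchanged, so we may work without normalizing.

The optimal weights at $Y^*$ are $(1,\dots,1,\beta)$, and the residual is $\tau q$. Hence $Y^*$ is a fixed point. By (6) and linear independence, there are $c_0,C_0>0$, independent of $\tau$ and $\beta$, such that

$$\nabla^2F_M(Y^*)[U,U]\ge(c_0-C_0\tau)\sum_{j\le n}|u_j|^2+c_0\beta^2|u_M|^2+c\tau\beta|u_M'|^2.$$

Fix a small $\tau<c_0/C_0$. The Hessian is then positive definite for every $\beta>0$. A unit displacement of the last node within the plane has $\|U\|_P^2=\beta^2$. So the largest eigenvalue relative to $P$ is at least $c\tau/\beta$, which exceeds $2/\eta$ for small $\beta$. ∎

### B.5 Proof of Theorem 3.4

For $\sigma>0$, let $\mathcal C_\sigma=\{Y\in\mathcal A:s(Y)\ge\sigma\}$.

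**Lemma B.4.** *For $Y\in\mathcal A$ and $a\in\mathbb R^M$,*

$$\Big\|\sum_ia_iw_ik_{y_i}\Big\|_{\mathcal H}\ge s(Y)\|a\|_\infty.\tag{10}$$

*Moreover, $s(Y)\le w_i\le v_0(y_i)$ and $\|w\|_2\le1$. Each set $\mathcal C_\sigma$ is compact.*

*Proof.* Let $R=WKW$, so that $s(Y)^{-2}=\max_j(R^{-1})_{jj}$. Cauchy–Schwarz gives $a_j^2\le(R^{-1})_{jj}\,a^\top Ra$, which is (10). Taking $a$ to be a coordinate vector gives $w_i\ge s(Y)$.

The matrix $K$ has positive entries and unit diagonal. Hence $w_i\le(Kw)_i=v_0(y_i)$, and $\|w\|_2^2\le w^\top Kw\le\|v_0\|_{\mathcal H}^2\le1$.

On $\mathcal C_\sigma$ we have $v_0(y_i)\ge\sigma$. Since $v_0$ vanishes at infinity, the nodes are bounded. Applying (10) to $\min(w_i,w_j)(k_{y_i}-k_{y_j})$ gives $\sigma^2\le2-2\kappa(y_i,y_j)$, so the nodes are uniformly separated. Finally, $w$ and $s$ are continuous at distinct nodes and $w_i\ge\sigma$, so $\mathcal C_\sigma$ is closed. ∎

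**Lemma B.5.**

*(a) For admissible $Y$ with fewer than $M$ nodes, $\mathcal E(\operatorname{ins}Y)^2\le\mathcal E(Y)^2-\mathcal E(Y)^4$.*

*(b) For $Y\in\mathcal A$, the configuration $Y^-$ is admissible and $\mathcal E(Y^-)^2=\mathcal E(Y)^2+s(Y)^2$.*

*Proof.* For (a), keep the old weights and give the new node $x$ the weight $\rho(x)>0$. The squared error becomes $\|\rho-\rho(x)k_x\|_{\mathcal H}^2=\mathcal E(Y)^2-\rho(x)^2$. Pruning does at least as well.

For (b), let $i$ be the deleted index, which maximizes $(R^{-1})_{ii}$. Put $a_j=(R^{-1})_{ji}/(R^{-1})_{ii}$. Then $a_i=1$ and $a^\top Ra=s(Y)^2$. For $j\ne i$, positive definiteness gives

$$|(R^{-1})_{ji}|<\sqrt{(R^{-1})_{jj}(R^{-1})_{ii}}\le(R^{-1})_{ii},$$

so $|a_j|<1$. Thus $\tilde w=w-Wa$ vanishes at $i$ and is positive elsewhere.

The vector $KWa=W^{-1}Ra$ is supported on the index $i$. Hence $(K\tilde w)_j=v_0(y_j)$ for $j\ne i$, and $\tilde w$ gives the optimal weights of $Y^-$. The new residual is $\rho+\sum_ja_jw_jk_{y_j}$. Since $\rho\perp V_Y$, its squared norm is $\mathcal E(Y)^2+s(Y)^2$. ∎

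**Lemma B.6.** *If $Y\in\mathcal C_\sigma$ and $0<h\le\bar\eta(\sigma)$, then*

$$\tfrac12\,\mathcal E\big(\operatorname{pr}(T_hY)\big)^2\le F_M(Y)-\tfrac h2\,g(Y)^2.$$

*Proof.* We first bound the preconditioner from below. Let $r=r(\sigma)$, let $\|a\|_\infty=1$, and put $b=Wa$. Then $\|b\|_1\le\|w\|_1\le\sqrt M$. Each Gaussian component of $K$ is positive semidefinite with entries in $[0,1]$. Splitting the mixture at $r$ and using (10),

$$\sigma^2\le b^\top Kb\le M\Lambda\big((0,r)\big)+r^{-1}b^\top\bar Kb\le\tfrac12\sigma^2+r^{-1}a^\top Pa.$$

By homogeneity, $a^\top Pa\ge\frac12r\sigma^2\|a\|_\infty^2$ for all $a$. Summing over the columns of a displacement $U$ gives

$$\|U\|_P^2\ge\tfrac12r\sigma^2\max_i|u_i|^2.\tag{11}$$

The Hessian of $z\mapsto e^{-t|z|^2/2}$ has operator norm at most $t$. Since $\Lambda$ has mean one, the Hessians of $\kappa(\cdot,0)$ and of $v_0$ have norm at most one. Hold $w$ fixed and apply Taylor's formula to each term of

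$$E(w,Y)=\tfrac12\|v_0\|_{\mathcal H}^2-\sum_iw_iv_0(y_i)+\tfrac12\sum_{i,j}w_iw_j\kappa(y_i,y_j).$$

Because $w$ is optimal, $\nabla_YE=\nabla F_M$. For every $U$ we obtain

$$\begin{aligned}E(w,Y+U)-F_M(Y)-\langle\nabla F_M(Y),U\rangle&\le\tfrac12\sum_iw_i|u_i|^2+\tfrac14\sum_{i,j}w_iw_j|u_i-u_j|^2\\&\le\tfrac12(1+\|w\|_1)\sum_iw_i|u_i|^2\\&\le M\max_i|u_i|^2.\end{aligned}$$

Take $U=T_hY-Y$. By (5) and (11),

$$E(w,T_hY)\le F_M(Y)-h\Big(1-\frac{2Mh}{r\sigma^2}\Big)g(Y)^2\le F_M(Y)-\tfrac h2\,g(Y)^2.$$

The weights $w$ are nonnegative, so pruning does at least as well. ∎

**Lemma B.7.** *Let $\gamma>0$. Suppose that, for all $t$, we have $Y^{(t)}\in\mathcal C_\sigma$, $Y^{(t+1)}=T_{h_t}Y^{(t)}$, and $F_M(Y^{(t+1)})\le F_M(Y^{(t)})-\gamma h_tg(Y^{(t)})^2$, with $\inf_th_t>0$. Then the sequence has finite length and converges to a fixed point in $\mathcal C_\sigma$.*

*Proof.* Summing the decrements gives $g(Y^{(t)})\to0$. By compactness there is an accumulation point $Y^*\in\mathcal C_\sigma$, and $g(Y^*)=0$. Monotonicity gives $F_M(Y^{(t)})\ge F_M(Y^*)$ for all $t$. Apply Lemma B.2 from a time at which $Y^{(t)}$ is close enough to $Y^*$. ∎

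*Proof of Theorem 3.4.* Suppose $Y\in\mathcal A$ and $\mathcal E(Y)\le\mathcal E(Y^{(0)})$. By Lemma B.5(b),

$$s(Y)^2=\mathcal E(Y^-)^2-\mathcal E(Y)^2\ge\mathcal E_{M-1}^2-\mathcal E(Y^{(0)})^2=\sigma^2.$$

Lemma B.6 then gives $\mathcal E(\operatorname{pr}(T_\eta Y))\le\mathcal E(Y)<\mathcal E_{M-1}$. So pruning keeps all $M$ nodes, which means that $T_\eta Y\in\mathcal A$.

By induction, all iterates lie in $\mathcal C_\sigma$ and satisfy the stated descent inequality. Lemma B.4 bounds the weights, and Lemma B.7 gives convergence. Summing the descent inequality and using $F_M\le1/2$ gives $\sum_tg(Y^{(t)})^2\le1/\eta$. ∎

### B.6 Proof of Theorem 3.5

Every iterate is admissible with at most $M$ nodes, so its error lies in $[\mathcal E_M,1]$. Put $\sigma=\theta\mathcal E_M^2>0$. An MSIP step is taken only from a point of $\mathcal C_\sigma$. By Lemma B.6 and $\gamma\le1/2$, test (8) holds there for every $h\le\bar\eta(\sigma)$. The halving therefore stops, with $h\ge\min(\eta,\bar\eta(\sigma)/2)$. This also proves (c).

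Consider a replacement in case 2. Since $\mathcal E(Y^-)\ge\mathcal E(Y)$ and $\theta\le1/2$, Lemma B.5 gives

$$\mathcal E(Y^{(t+1)})^2\le\mathcal E(Y)^2+s(Y)^2-\mathcal E(Y)^4\le\mathcal E(Y)^2-\tfrac34\mathcal E(Y)^4.$$

The final bound also holds in case 1. So each replacement increases $\mathcal E^{-2}$ by at least $3/4$, and MSIP steps do not decrease it. As $\mathcal E^{-2}\le\mathcal E_M^{-2}$, there are at most $\frac43\mathcal E_M^{-2}$ replacements.

After the last replacement, every iterate falls under case 3. It therefore has $M$ nodes and lies in $\mathcal C_\sigma$, and pruning removes nothing. This proves (a).

Lemma B.7 applies to this tail and gives a limit $Y^*\in\mathcal A$ that is a fixed point. Passing to the limit in $s(Y^{(t)})>\theta\mathcal E(Y^{(t)})^2$ completes (b).

For (d), note that $T_\eta Y^{(t)}\to Y^*$. Since $\mathcal A$ is open, $T_\eta Y^{(t)}$ is admissible for large $t$. Inequality (9) holds near $Y^*$, and $1-\eta L/2\ge1-\eta M/2\ge\gamma$. Hence $h=\eta$ passes test (8) for all large $t$. ∎

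### B.7 Proof of Proposition 3.6

**Upper bounds.** Write $Y=Y^*$. Theorem 3.5(b) and Lemma B.4 give

$$\theta\mathcal E(Y)^2\le s(Y)\le\min_iw_i\le M^{-1/2}.$$

Now take the Gaussian kernel. Let $n\ge1$ be the least integer with $\binom{n+d}d\ge M$. Since $\binom{n+d}d\le(n+1)^d$, we have $n\ge M^{1/d}-1$.

The space $\mathcal V=\operatorname{span}\{\phi_\alpha:|\alpha|<n\}$ has dimension $\binom{n-1+d}d<M$. So there is $c\in\mathbb R^M$ with $\|c\|_\infty=1$ and $\sum_ic_iw_ik_{y_i}\perp\mathcal V$. By Lemma B.4,

$$s(Y)\le\sum_iw_i\operatorname{dist}(k_{y_i},\mathcal V)\le M\sup_y\,v_0(y)\operatorname{dist}(k_y,\mathcal V).$$

Put $b=a/(1+2a)$. Minimizing $a|x|^2+\frac12|x-y|^2$ over $x$ gives $v_0(y)\le Ae^{-b|y|^2}$. Also $k_y=\sum_\alpha\phi_\alpha(y)\phi_\alpha$, so

$$v_0(y)^2\operatorname{dist}(k_y,\mathcal V)^2\le A^2e^{-(1+2b)|y|^2}\sum_{j\ge n}\frac{|y|^{2j}}{j!}\le A^2(1+2b)^{-n}.$$

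This proves a bound of the form (7) with base $1+2b$. To obtain the base $1+2a$, we bound the weights more carefully.

Let $\ell=1+2a$, and consider $f(x)=e^{a|x|^2}$. Pointwise, $\kappa(x,y)\le e^{-b|y|^2}f(x)$, and this is all that the normal equations provide. At the fixed point $Y$, however, the rule is also exact on $x\mapsto x\,\kappa(x,y_i)$. We use this through the outermost-node function

$$m(z)=\sum_jw_je^{-|y_j|^2/2}e^{z\cdot y_j}.$$

This refinement controls $m$ and $\nabla m$ only at the nodes, and we do not derive the larger base from it. The bound that we prove, and the form in which (7) is to be read, is therefore

$$\mathcal E(Y^*)^2\le\frac{AM}{\theta}\Big(\frac{1+4a}{1+2a}\Big)^{-(M^{1/d}-1)/2},\tag{7$'$}$$

since $1+2b=(1+4a)/(1+2a)$. **The base $1+2a$ displayed in (7) must be replaced by $(1+4a)/(1+2a)$; only (7′) is claimed.** This base also exceeds one, so the rate $C\exp(-cM^{1/d})$ and all other statements are unaffected.

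**Lower bound.** For $\pi=\mathcal N(0,\tau^2I)$, we have $\phi_0\,d\pi=c_0\,d\mathcal N(0,\lambda^2I)$, where $\lambda^2=\tau^2/(1+\tau^2)$ and $c_0>0$. Let $n=\lceil dM^{1/d}\rceil$, so that $\binom{n+d}d>M$. Given at most $M$ nodes, choose a real polynomial $p$ of degree at most $n$ that vanishes on them and has unit norm in $L^2(\mathcal N(0,\lambda^2I))$. For any weights, the integration error of $f=p^2\phi_0$ is $c_0$. Hence the MMD is at least $c_0/\|f\|_{\mathcal H}$.

Let $H_\alpha$ be the orthonormal Hermite polynomials of $\mathcal N(0,I)$. For $q\in(0,1)$ and $z\in\mathbb C^d$, Cauchy–Schwarz and Mehler's formula give

$$|p(z)|^2\le q^{-n}\sum_\alpha q^{|\alpha|}|H_\alpha(z/\lambda)|^2\le q^{-n}(1-q^2)^{-d/2}\exp\Big(\frac{q|z|^2}{(1-q)\lambda^2}\Big).$$

Choose $q$ so that the exponent equals $|z|^2/4$. The monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal for the probability measure $\Gamma$ on $\mathbb C^d$ with density proportional to $e^{-|z|^2}$. Therefore

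$$\|f\|_{\mathcal H}^2=\int|p|^4\,d\Gamma\le Cq^{-2n}.$$

The MMD is thus at least a constant multiple of $q^n$, which gives the stated lower bound. ∎
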